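# A short proof of the query bound for quantum association rules mining

Claude

*Autonomous unpublished manuscript*

## Abstract

The main step of association rules mining (ARM) is to select the frequent itemsets from a list of candidates and to estimate their supports. Yu, Gao, Wang and Wen stated that a quantum computer can do this with $\mathcal O\big(k\sqrt{M_c^{(k)}M_f^{(k)}}/\epsilon\big)$ database queries, where $M_f^{(k)}$ of the $M_c^{(k)}$ candidate $k$-itemsets are frequent and a support $s$ is estimated to within $\epsilon\sqrt{s(1-s)}$. We give a short, self-contained proof that uses no amplitude estimation, amplitude amplification or error reduction. The whole answer is written into one quantum state by rounding the supports smoothly, and the cost of preparing this state follows from a cosine series and two telescoping sums. No logarithmic factor is lost, all the estimates are accurate simultaneously, and $M_f^{(k)}$ need not be known.

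## I. Introduction

Quantum computers offer quadratic savings in two basic tasks, searching a list [1] and estimating a probability [2]. Many problems in data mining combine the two. In ARM [3], one searches among candidate itemsets for those that occur in a large fraction of the transactions, and each fraction must itself be estimated.

Yu, Gao, Wang and Wen [4] proposed to obtain both savings at once. Their algorithm runs amplitude estimation on a superposition of the candidates, amplifies the branches that pass the threshold, and measures repeatedly. Its analysis treats these steps as free of error, which leaves three points open. Infrequent candidates sometimes pass the threshold, and these branches are amplified too. Seeing every frequent itemset in independent measurements costs a coupon-collector factor. Finally, each estimate is guaranteed only with constant probability. Controlling the errors by repetition adds a logarithm to the bound.

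Such logarithms can often be avoided with more work. Høyer, Mosca and de Wolf [5] search with a bounded-error test by recursively interleaving amplification and error reduction. Buhrman, Newman, Röhrig and de Wolf [6] build a three-stage procedure on that search to find all marked items. The purifiers of Belovs and Jeffery [7] give another route. These tools require a subroutine with one definite correct answer, which a numerical estimate does not have. More recently, Bae [8] extended the recursion of [5] to numerical estimators in order to find one approximate minimum, and Dubus, Ladeuze and Roland [9] treated the estimation of one amplitude by the adversary method.

In this paper, we prove the bound of [4] without composing any bounded-error subroutines. We write down a state in which *every* possible measurement outcome is a complete and correct answer, and we prepare it directly. The three difficulties above then do not arise.

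The preparation lemma and its short proof, which we include, are due to Belovs and Yolcu [10], building on the state conversion framework of Lee *et al.* [11]. Summing along the list with two balanced weights follows Beigi and Taghavi's proof [12] of a theorem of Lin and Lin [13]. Telescoping the powers in a Fourier series is a standard device for operator Lipschitz functions [14]. Our contribution is the smoothly rounded target state and the identity that joins these ideas.

Section II fixes the notation and states the result. Section III gives the algorithm and its analysis, and Sec. IV concludes.

## II. Review of ARM

A database of $N$ transactions over $M$ items is a binary $N\times M$ matrix $D$, accessed through the basic oracle
$$O|i\rangle|l\rangle|z\rangle=|i\rangle|l\rangle|z\oplus D_{il}\rangle .$$
The *support* of an itemset is the fraction of transactions that contain all its items. The itemset is *frequent* if its support is at least a given threshold $s_*\in(0,1]$. At level $k$, the Apriori algorithm [3] produces a list of candidate $k$-itemsets and must select the frequent ones.

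Fix $k$. Let $C_1,\dots,C_n$ be the candidates and $s_1,\dots,s_n$ their supports, and put
$$n=M_c^{(k)},\qquad m=\max\{1,M_f^{(k)}\}.$$

Some tolerance at the threshold is unavoidable, and it is implicit in [4]. Indeed, deciding exactly whether one support is at least $1/2$ is the majority problem, which needs $\Omega(N)$ queries [15]. Given $0<\epsilon\le1$, call $C_j$ *borderline* if
$$|s_j-s_*|\le\epsilon\sqrt{s_j(1-s_j)}+\epsilon^2 .$$

**Theorem.** *There is a quantum algorithm that, on every database, with probability at least $4/5$ makes $\mathcal O(k\sqrt{nm}/\epsilon)$ calls to $O$ and returns a list of candidates $C_j$ with estimates $\hat s_j$ such that*

*(a) every listed candidate is frequent, and every frequent candidate that is not borderline is listed;*

*(b) $|\hat s_j-s_j|\le\epsilon\sqrt{s_j(1-s_j)}$ for all listed candidates simultaneously.*

*The algorithm need not know $m$. If $m$ is given, the query bound holds on every run.*

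In particular, when no frequent candidate is borderline, the list is exactly the set of frequent candidates. The tolerance can also be placed on the other side of the threshold, so that no frequent candidate is missed (see the end of Sec. III).

## III. Quantum algorithm for ARM

We first show how the basic oracle can prepare a prescribed state. We then define the state we want and check that measuring it solves the problem. Lastly, we count the queries. All vectors are real.

### A. Preparing a state by using the basic oracle

Let $Q_j$ be the diagonal matrix on $\mathbb R^N$ whose $i$th entry is $-1$ if transaction $i$ contains $C_j$, and $1$ otherwise. Put
$$Q=\sum_j|j\rangle\langle j|\otimes Q_j\otimes I\quad\text{on}\quad\mathcal K=\mathbb R^n\otimes\mathbb R^N\otimes\mathcal W,$$
where $\mathcal W$ is any workspace. As in [4], a controlled $Q$ costs $2k$ calls to $O$: read the $k$ relevant bits, flip the sign if they and the control all equal $1$, and erase the bits.

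We shall compare two arbitrary databases $D$ and $D'$, marking everything that belongs to $D'$ with a prime. Define the bilinear form
$$B(x,x')=\langle x,x'\rangle-\langle Qx,Q'x'\rangle .$$

**Lemma** [10]. *Suppose that each database is assigned a unit vector $\tau$ in a fixed finite-dimensional space $\mathcal H$, and vectors $a,b\in\mathcal K$ with $\|a\|^2+\|b\|^2\le\Lambda$, where $\Lambda>0$. Suppose that for all pairs of databases*
$$1-\langle\tau,\tau'\rangle=B(a,b')+B(b,a').\tag{1}$$
*Then $J=\lceil1600\Lambda\rceil$ controlled calls to $Q$ prepare $\tau$, tensored with a fixed state, to within distance $1/20$.*

*Proof.* Double the workspace and set $v=\frac1{\sqrt2}\big(a+b,\;Q(a-b)\big)$, so that $\|v\|^2\le\Lambda$. Since $Q^2=I$, we have $B(Qx,Q'x')=-B(x,x')$. Hence
$$B(v,v')=\tfrac12B(a+b,a'+b')-\tfrac12B(a-b,a'-b')=1-\langle\tau,\tau'\rangle .$$
There are finitely many databases, so we may shrink the workspace to the finite-dimensional span of the workspace components of the vectors $v$.

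Fix a unit vector $\xi\in\mathcal H$. The last equation says that the families $(\xi,Qv)$ and $(\tau,v)$ in $\mathcal H\oplus\mathcal K$, indexed by the databases, have the same inner products. Therefore a single unitary $V$, independent of the database, satisfies
$$V(\xi,Qv)=(\tau,v).$$

Work in $\mathcal H^{\oplus J}\oplus\mathcal K$. For $i=1,\dots,J$, apply $Q$ to $\mathcal K$, and then apply $V$ to the $i$th copy of $\mathcal H$ together with $\mathcal K$. This circuit maps
$$J^{-1/2}(\xi,\dots,\xi,v)\longmapsto J^{-1/2}(\tau,\dots,\tau,v).$$
Started from the known state $J^{-1/2}(\xi,\dots,\xi,0)$, it therefore ends within $2\|v\|/\sqrt J\le1/20$ of $J^{-1/2}(\tau,\dots,\tau,0)$. ∎

### B. Algorithm

Write $s_j=\sin^2\theta_j$ and $s_*=\sin^2\theta_*$, with angles in $[0,\pi/2]$. We round the angles to multiples of $h$, where
$$T=\lceil10/\epsilon\rceil,\qquad h=\frac{\pi}{2T}\le\frac\epsilon6,\qquad g=\lceil\theta_*/h\rceil .$$
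Each candidate will receive a label $y\in\{g,\dots,T\}$. The label $g$ is called *blank* and means that the candidate is not listed. Any other label $y$ lists it with the estimate $\sin^2(yh)$.

Fix a smooth function $\beta:[0,1]\to[0,\pi/2]$ that equals $0$ on $[0,1/3]$ and $\pi/2$ on $[2/3,1]$. For $\theta\in[0,\pi/2]$, define the unit vector
$$\varphi(\theta)=\begin{cases}|g\rangle,&\theta\le gh,\\ \cos\beta(x)\,|y\rangle+\sin\beta(x)\,|y+1\rangle,&\theta=(y+x)h,\quad g\le y<T,\quad 0\le x\le1.\end{cases}$$

*Every possible outcome of measuring $\varphi(\theta_j)$ satisfies (a) and (b) for $C_j$.* To see this, we use Taylor's inequality
$$|\sin^2(\theta\pm\delta)-\sin^2\theta|\le\delta\sin2\theta+\delta^2\qquad(\delta\ge0),\tag{2}$$
together with $\sin2\theta_j=2\sqrt{s_j(1-s_j)}$.

For (a), an infrequent candidate has $\theta_j<gh$, so it is always blank. A frequent candidate can be blank only if $\theta_*\le\theta_j<(g+1)h<\theta_*+2h$, and then it is borderline by (2).

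For (b), let $y$ be a nonblank outcome and put $\delta=|yh-\theta_j|\le h$. By the choice of $\beta$, the number $\delta$ is at most twice the distance from $\theta_j$ to the nearest multiple of $h$. Both $0$ and $\pi/2$ are multiples of $h$, so
$$\delta\le2\min\{\theta_j,\pi/2-\theta_j\}\le2\sin2\theta_j .$$
By (2), the error is at most $3h\sin2\theta_j\le\epsilon\sqrt{s_j(1-s_j)}$.

It would thus suffice to measure $\varphi(\theta_1)\otimes\dots\otimes\varphi(\theta_n)$. To obtain a cost bound valid on every database, we stop listing after $\mu$ candidates, where $\mu\ge1$ is an integer parameter. Starting from the empty string $\tau_0$, define
$$\tau_j=\sigma_j\otimes\varphi(\theta_j)+(\tau_{j-1}-\sigma_j)\otimes|g\rangle,\qquad\tau=\tau_n,\tag{3}$$
where $\sigma_j$ is the projection of $\tau_{j-1}$ onto the strings with fewer than $\mu$ nonblank labels.

The vector $\tau$ has unit length. Measuring it amounts to measuring the $\varphi(\theta_j)$ independently and then blanking all nonblank labels after the first $\mu$. Let $p_j=1-\langle g|\varphi(\theta_j)\rangle^2$. Position $j$ of the outcome is nonblank with probability $\|\sigma_j\|^2p_j$, so
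$$\sum_j\|\sigma_j\|^2p_j\le\mu.\tag{4}$$

**Algorithm** $\mathrm{Mine}(C_1,\dots,C_n;\mu)$

1. Prepare $\tau$ by the Lemma, using the vectors (10) below.
2. Measure once to obtain labels $y_1,\dots,y_n$. An outcome in the summand $\mathcal K$ counts as all blank.
3. Output $\big(C_j,\sin^2(y_jh)\big)$ for every nonblank $y_j$.

The labels are within total variation distance $1/20$ of an exact measurement of $\tau$. If $\mu\ge m$, the cutoff removes nothing, so (a) and (b) hold with probability at least $19/20$.

### C. Complexity analysis

It remains to satisfy (1) with $\Lambda=\mathcal O(T\sqrt{n\mu})$.

*The cosine series.* Each coordinate $f$ of $\varphi$ is smooth and is constant near $0$ and near $\pi/2$. It therefore extends to a smooth even function of period $\pi$, and
$$\varphi(\theta)=\sum_{t\ge0}c_t\cos2t\theta$$
for vectors $c_t$ independent of the database. For $r=1$ and $r=3$, the derivative $f^{(r)}$ is $\mathcal O(T^r)$ and vanishes outside two intervals of length $h$. Integrating by parts $r$ times, with all boundary terms zero, gives
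$$\int_0^{\pi/2}f(\theta)\cos2t\theta\,d\theta=\mathcal O(T^{r-1}/t^r)\qquad(t\ge1).$$
So, for an absolute constant $\kappa$ and all $t\ge1$, every coordinate of $c_t$ has absolute value at most
$$w_t=\kappa\min\{1/t,\;T^2/t^3\},\qquad\text{and}\qquad\sum_{t\ge1}t\,w_t\le2\kappa T.\tag{5}$$

Put $\alpha_{jt}=\frac12\big\langle\varphi(\theta_j)-|g\rangle,\;c_t\big\rangle$. The vector $\varphi(\theta_j)-|g\rangle$ has at most three nonzero coordinates, and its squared norm is $2-2\sqrt{1-p_j}\le2p_j$. By the Cauchy–Schwarz inequality,
$$\alpha_{jt}^2\le2p_jw_t^2.\tag{6}$$

*Telescoping over the candidates.* The projection in (3) is the same for both databases, so
$$\langle\tau_{j-1},\tau'_{j-1}\rangle-\langle\tau_j,\tau'_j\rangle=\langle\sigma_j,\sigma'_j\rangle\big(1-\langle\varphi(\theta_j),\varphi(\theta'_j)\rangle\big).$$
The last bracket equals $\frac12\langle\varphi(\theta_j)-\varphi(\theta'_j),\,\varphi(\theta_j)-\varphi(\theta'_j)\rangle$. Expanding its second argument in the cosine series and summing over $j$, we get
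$$1-\langle\tau,\tau'\rangle=\sum_j\langle\sigma_j,\sigma'_j\rangle\sum_{t\ge1}(\alpha_{jt}-\alpha'_{jt})(\cos2t\theta_j-\cos2t\theta'_j).\tag{7}$$

*Telescoping over the powers.* Let $\chi=N^{-1/2}\sum_i|i\rangle$, and let $G_j=(2\chi\chi^{\mathsf T}-I)Q_j$ be the Grover operator. The vector $\chi$ has components of lengths $\cos\theta_j$ and $\sin\theta_j$ in the $+1$ and $-1$ eigenspaces of $Q_j$. On the plane of these components, $G_j$ is a product of reflections in two lines at angle $\theta_j$, hence a rotation by $2\theta_j$. Thus
$$\langle\chi,G_j^t\chi\rangle=\cos2t\theta_j\qquad\text{for every integer }t.$$
This also holds for $s_j=0$ and $s_j=1$, where $G_j\chi=\chi$ and $G_j\chi=-\chi$ respectively.

The reflection about $\chi$ does not depend on the database. The $j$th block of the form $B$ can therefore be written as $B_j(x,x')=\langle x,x'\rangle-\langle G_jx,G'_jx'\rangle$, and the following sums telescope:
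$$\sum_{r=0}^{t-1}B_j\big(G_j^{\,r-t}\chi,\;(G'_j)^{r}\chi\big)=\cos2t\theta_j-\cos2t\theta'_j,\tag{8}$$
$$\sum_{r=0}^{t-1}B_j\big(G_j^{\,r}\chi,\;(G'_j)^{r-t}\chi\big)=\cos2t\theta'_j-\cos2t\theta_j.\tag{9}$$

*The vectors.* Let the workspace hold a pair $(t,r)$ and a string of labels. With $\lambda=(n/\mu)^{1/4}$, define
$$\begin{aligned}a&=\lambda\sum_{j,t,r}\frac{\alpha_{jt}}{\sqrt{w_t}}\;|j\rangle\otimes G_j^{\,r-t}\chi\otimes|t,r\rangle\otimes\sigma_j,\\ b&=\frac1\lambda\sum_{j,t,r}\sqrt{w_t}\;|j\rangle\otimes G_j^{\,r}\chi\otimes|t,r\rangle\otimes\sigma_j,\end{aligned}\tag{10}$$
where the sums run over $1\le j\le n$, $t\ge1$ and $0\le r<t$. By (4)–(6) and $\|\sigma_j\|\le1$,
$$\|a\|^2+\|b\|^2\le\big(2\lambda^2\mu+\lambda^{-2}n\big)\sum_{t\ge1}t\,w_t\le6\kappa T\sqrt{n\mu}.$$
By (8), $B(a,b')$ is the part of (7) that contains $\alpha_{jt}$. By (9), $B(b,a')$ is the part that contains $\alpha'_{jt}$. This proves (1).

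Hence $\mathrm{Mine}$ always makes
$$2kJ=\mathcal O\big(k\sqrt{n\mu}/\epsilon\big)$$
calls to $O$. Taking $\mu=m$ proves the Theorem when $m$ is known. Two further points remain.

*1. An unknown number of frequent itemsets.* Draw $n$ candidates uniformly with replacement and run $\mathrm{Mine}$ on them with $\mu=1$. Nothing above requires the candidates to be distinct. Let $\ell$ be the position of the first nonblank label, or $n$ if there is none. Then run $\mathrm{Mine}$ on the original candidates with $\mu=\lceil20n/\ell\rceil$ and return its output.

At a cost of $2/20$ in probability, we may assume that both runs measure their target states exactly. Let $Z$ be the number of nonblank labels in the second run before the cutoff is applied. It is independent of $\ell$ and has mean $\nu=\sum_jp_j\le m$. In the first run, before the cutoff, the positions are nonblank independently with probability $\nu/n$. So $\ell$ is a truncated geometric variable and $\nu\,\mathbb E\ell\le n$. Markov's inequality and the union bound give
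$$\Pr[Z>\mu]\le\Pr[Z\ell>20n]\le\frac1{20},\qquad\Pr[\mu>400m]=\Pr\Big[\ell<\frac n{20m}\Big]\le\frac1{20}.$$
Outside these two events, the cutoff removes nothing in the second run, and the two runs together cost $\mathcal O(k\sqrt{nm}/\epsilon)$. The total failure probability is at most $4/20$. This completes the proof of the Theorem. ∎

*2. Listing every frequent itemset.* If no frequent candidate may be missed, take $g=\lfloor\theta_*/h\rfloor-1$ instead. A frequent candidate then has $\theta_j\ge(g+1)h$, so $\varphi(\theta_j)$ never yields a blank. A listed candidate has $\theta_j>gh>\theta_*-2h$, so it is frequent or borderline. The rest of the proof is unchanged, with $m$ now also counting the borderline candidates.

## IV. Conclusion

We have proved that the frequent $k$-itemsets and their supports can be obtained with $\mathcal O\big(k\sqrt{M_c^{(k)}M_f^{(k)}}/\epsilon\big)$ queries, at the accuracy stated in [4]. Classical sampling uses $\mathcal O(kM_c^{(k)}/\epsilon^2)$ queries, and an exact scan uses $\mathcal O(kM_c^{(k)}N)$. Each factor of the quantum bound has a single source: $k$ is the cost of $Q$, $1/\epsilon$ is the sum (5), and the square root comes from the weight $\lambda$ in (10).

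The bound counts oracle calls, as does the bound of [4]. The unitary $V$ is determined by linear algebra without any queries, but we do not bound its gate count and make no claim about running time. An efficient circuit for $V$ is a natural goal for further work.
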